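# Both Covariate Shifts Can Help: Minimax Policy Regret with Missing Treatment Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Missing treatments produce two covariate shifts, one between treated and control units and one between complete and incomplete records. Kuzmanovic, Hatt and Feuerriegel bound the error of estimating the conditional average treatment effect (CATE) by terms that grow with both shifts, and they learn a representation that removes them. We ask what the shifts cost when the goal is to decide whom to treat, and find that both can reduce the regret. Suppose that $n$ of $N$ records are complete, the first shift has size $\varepsilon$, and the analyst may record treatments at up to $\Lambda$ times the average rate. We consider linear outcome heads on a fixed smooth representation, and an unknown $\alpha$-Hölder propensity score that varies along the decision boundary. For $n\ge C\log N$, the minimax regret is, up to constants, the reciprocal of
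$$
n+\varepsilon^2\min\{(\Lambda nN)^{1/2},\,n^{1/3}N^{2/3}\}+(\varepsilon^2N)^{\frac{2\alpha+2}{2\alpha+3}}.
$$
The minimax squared error for the CATE remains of order $1/n$. An exactly balanced representation loses the entire gain, even if it preserves both outcome regressions.

## 1 INTRODUCTION

Treatment effects are often estimated in order to decide whom to treat. In registries and surveys, covariates and outcomes may be available for everyone, while the treatment is known for only a small subset. It then matters how much the incomplete records are worth, and which missing treatments should be retrieved.

Kuzmanovic et al. (2023) describe this setting through two covariate shifts: (i) treated units differ from controls, and (ii) complete records differ from incomplete ones. Each shift adds a term to their bound on the mean squared CATE error (PEHE). Their algorithm, MTRNet, suppresses both shifts, and is evaluated by PEHE and by policy risk. An upper bound, however, does not show that the shifts make learning harder.

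In this paper, we determine how the best attainable policy risk depends on the two shifts. The starting point is that incomplete records reveal the regression
$$
m(x)=\mathbb E[Y\mid X=x]=\mu_0(x)+e(x)\tau(x), \tag{1}
$$
where $\mu_0$ is the control regression, $e$ the propensity score and $\tau$ the CATE. If $e$ is constant, a change in $\tau$ can be absorbed by $\mu_0$. If $e$ varies and the outcome model is restricted, part of the change must be absorbed by $e$. This requires a division by $\tau$, and so becomes detectable near the decision boundary $\{\tau=0\}$. The first shift therefore makes incomplete records informative in a thin layer around the boundary, which is where the policy is determined. A second shift directed at this layer widens it.

Our **contributions** are the following:

1. We find the minimax policy regret jointly in $n$, $N$ and the sizes of the two shifts, with no logarithmic gap.
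2. We give an algorithm that attains it. When $\alpha$ exceeds half the covariate dimension, the algorithm needs neither knowledge nor smoothness of the missingness mechanism.
3. We prove that the gain is invisible in the minimax PEHE, and that deletion, re-weighting and exact balancing all forfeit it.

## 2 RELATED WORK

Two streams of work bear on our question: (i) learning with missing treatments or regressors, and (ii) balanced representations and policy learning.

**(i) Missing treatments and regressors.** Robins et al. (1994) derive efficient estimators for conditional mean models with missing regressors. Kennedy (2020) treats average effects with missing treatments, and Sundberg et al. (2026) study treatment allocation. Risebrow and Berrett (2026) obtain minimax rates for linear regression with missing covariates. In their rates, a block of regressors seen in $n$ records contributes a term of order $1/n$. Their estimator discounts a record according to the variance of its missing part, and our layer is a covariate-dependent form of this idea. The use of variation in $e$ resembles two-sample instrumental variables (Angrist and Krueger, 1992). The fact that (1) lies between the two outcome regressions is a case of the interval-data bounds of Manski and Tamer (2002). Two-phase designs choose which records to complete (Reilly, 1996; Tao et al., 2020).

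It is thus known that incomplete records can improve efficiency. We show that, for the decision boundary, the improvement is a power of $N/n$, and we determine that power.

**(ii) Balancing and policy learning.** The bound of Kuzmanovic et al. (2023) extends that of Shalit et al. (2017). Balancing can cause bias by discarding variables that matter for the outcome (Johansson et al., 2019; Melnychuk et al., 2024). Under a linear margin condition, regret is quadratic in the error of the boundary (Audibert and Tsybakov, 2007; Qian and Murphy, 2011). Smoothing across an estimated boundary appears in Horowitz (1992), and sampling near it in Balcan et al. (2007). The closest result in spirit is that of Huang et al. (2026). They show that surrogate outcomes in a randomized trial can improve the regret rate without improving the CATE rate.

In our setting the treatment is missing, there is no surrogate, and randomization removes the gain. The loss from balancing that we identify also occurs when there is no bias. We are not aware of earlier results giving the effective sample sizes $(nN)^{1/2}$ and $n^{1/3}N^{2/3}$ for this problem.

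## 3 PROBLEM SETUP

Units are independent draws of $(X,T,Y_0,Y_1)$ from a law $P$, with $X\in\mathbb R^d$, $T\in\{0,1\}$ and $Y_t\in[0,1]$. We assume $Y=Y_T$ and $(Y_0,Y_1)\perp T\mid X$. The data are the records $(X_i,R_i,R_iT_i,Y_i)$ for $i\le N$, where $R_i=1$ marks a complete record. Write
$$
\mu_t(x)=\mathbb E[Y_t\mid X=x],\qquad \tau=\mu_1-\mu_0,\qquad e(x)=P(T=1\mid X=x).
$$
The regret of a policy $f:\mathbb R^d\to\{0,1\}$ is its policy risk minus the smallest possible policy risk:
$$
\mathrm{Reg}_P(f)=\mathbb E\big[|\tau(X)|\,\mathbf 1\{f(X)\ne\mathbf 1\{\tau(X)>0\}\}\big].
$$

Fix $\alpha>0$, $L\ge4$, and a known representation $\Phi:\mathbb R^d\to\mathbb R^k$ with $k\ge2$. Its first coordinate equals $1$, and it is bounded with bounded derivatives of every order. Let $B$ be the closed unit ball. Let $\|\cdot\|_\alpha$ be the Hölder norm on $\mathbb R^d$, with derivatives up to order $\lceil\alpha\rceil-1$. **All positive constants $c,C,c_0,C_0,\dots$ depend only on $(d,\Phi,\alpha,L)$.**

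**Assumption 1** *(The class $\mathcal P(\varepsilon,L)$, for $0\le\varepsilon\le1$).*

(i) *$\mu_t=(b+t\theta)^\top\Phi$ with $|b|,|\theta|\le L$ (Linear heads);*

(ii) *$X$ has a density $p$ that vanishes outside $B$, with $\|p\|_\alpha\le L$ and $\mathbb E[\Phi\Phi^\top]\succeq I/L$ (Covariates);*

(iii) *$e=u+\varepsilon\zeta$, where $u$ is constant, $\|\zeta\|_\alpha\le L$, and $1/L\le e\le1-1/L$ on $B$ (Propensity);*

(iv) *$|\tau|+|\nabla\tau|\ge1/L$ on $B$ (Regular boundary);*

(v) *for all $a,a'\in\theta^\perp$, with $dS$ denoting surface measure,*
$$
\int_{\{\tau=0\}}(a^\top\Phi+\zeta\,a'^\top\Phi)^2\,\frac{p}{|\nabla\tau|}\,dS\ \ge\ \frac{|a|^2+|a'|^2}{L}\qquad\textit{(Variation along the boundary).}
$$

The parameter $\varepsilon$ is the size of the first shift. Indeed, with $\bar u=P(T=1)$,
$$
p(x\mid T=1)-p(x\mid T=0)=\varepsilon\,p(x)\,\frac{\zeta(x)-\mathbb E\zeta}{\bar u(1-\bar u)},
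$$
so integral probability metrics between the two groups scale with $\varepsilon$. The case $\varepsilon=0$ is a randomized trial.

Condition (v) says that, on the boundary, the outcome model cannot imitate the propensity score. Suppose that $\Phi(x)=(1,x)$ near $B$ and that the boundary meets $\{p>0\}$. Then (v) holds for some $L$ unless $\zeta$ agrees there with a ratio of two affine functions.

We call $P$ *interior* if $P\in\mathcal P(\varepsilon,L/2)$, the outcomes are binary, and $2/L\le\mu_t\le1-2/L$ on $B$.

**Example.** Let $\Phi(x)=(1,x_1,x_2)$ near $B$. Let $X_1,X_2$ be independent, with a smooth density that is positive exactly on $(-1/2,1/2)$. Take binary outcomes and, on $B$,
$$
\mu_0=\tfrac12,\qquad \tau=\tfrac14x_1,\qquad e=\tfrac12+\tfrac{\varepsilon}{4}x_2^2 .
$$
Condition (v) follows from the linear independence of $1,x_2,x_2^2,x_2^3$. For large $L$, this law is interior for every $\varepsilon$.

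Let $1\le n\le N$ and $\rho=n/N$.

**Assumption 2** *($R$-Ignorability).* *Given $X_i$ and the earlier records, $R_i$ is independent of the treatment and potential outcomes of unit $i$, and equals one with probability $\pi_i(X_i)$. The mechanism is of one of two kinds:*

(i) *$\pi_i=\pi$ is a fixed measurable function with $\rho/L\le\pi\le L\rho$ (Passive);*

(ii) *the analyst chooses $\pi_i$ from the earlier records, subject to $\pi_i\le\Lambda\rho$ and to $\mathbb E\sum_iR_i\le n$ under every law in the class ($\Lambda$-design).*

The parameter $\Lambda\in[1,\infty]$ limits the second shift. When the budget is used in full, the covariate density of the complete records is at most $\Lambda p$. Thus $\Lambda=1$ allows no second shift, and $\Lambda=\infty$ allows any. The learner knows $(n,\varepsilon,\alpha,L)$, but none of $b,\theta,u,\zeta,p$.

## 4 THEORY: MINIMAX REGRET

Define the effective sample size
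$$
N_{\mathrm{eff}}(\Lambda)=n+\varepsilon^2Nw+(\varepsilon^2N)^{\frac{2\alpha+2}{2\alpha+3}},\qquad w=\min\{(\Lambda\rho)^{1/2},\rho^{1/3}\}. \tag{2}
$$
Note that $Nw=\min\{(\Lambda nN)^{1/2},n^{1/3}N^{2/3}\}$. We identify $1/N_{\mathrm{eff}}$ as the minimax regret in three steps:

- *Step 1.* We prove a lower bound around every interior law (Lemma 1).
- *Step 2.* We attain it under passive missingness (Lemma 2).
- *Step 3.* We construct a design that attains it for each $\Lambda$ (Lemma 3).

The proofs are in Supplements A–C.

**Step 1.** We shift $\tau$ by $\delta$, and alter $\mu_0$ and $e$ so that $m$ is unchanged outside the layer $\{|\tau|\le h\}$. The outcomes inside the layer contribute about $\varepsilon^2\delta^2Nh$ to the Kullback–Leibler divergence. Outside it, $e$ moves by about $\varepsilon\delta/|\tau|$, which contributes about $\varepsilon^2\delta^2\min\{\Lambda n/h,\,n/h^2\}$ through the recorded treatments. The two contributions balance at $h=w$. Smoothness of $\zeta$ also requires $\delta\lesssim h^{1+\alpha}$, which produces the last term of (2).

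**Lemma 1** *Let $P$ be interior. There is $P'\in\mathcal P(\varepsilon,L)$, with the same covariate density, such that every $\Lambda$-design and every learner $\hat f$ satisfy*
$$
\max_{Q\in\{P,P'\}}\mathbb E_Q\,\mathrm{Reg}_Q(\hat f)\ge c/N_{\mathrm{eff}}(\Lambda).
$$
*The bound with $\Lambda=1$ holds for every passive mechanism, even a known one.*

**Step 2.** The matching learner solves an instrumental-variable equation inside an estimated layer. It is described in Section 5.

**Lemma 2** *Let $N\ge3$ and $n\ge C_0\log N$, and let the mechanism be passive. If $\pi$ is known, or if $\alpha>d/2$, there is a learner with*
$$
\sup_{P\in\mathcal P(\varepsilon,L)}\mathbb E\,\mathrm{Reg}_P(\hat f)\le C/N_{\mathrm{eff}}(1).
$$
*If $\pi$ is unknown and $\alpha\le d/2$, the bound holds with the middle term of (2) deleted.*

**Step 3.** A design can spend half of its budget inside the current estimate of the layer.

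**Lemma 3** *Let $N\ge3$ and $n\ge C_0\log N$. For every $\Lambda\in[1,\infty]$, there are a $\Lambda$-design and a learner with*
$$
\sup_{P\in\mathcal P(\varepsilon,L)}\mathbb E\,\mathrm{Reg}_P(\hat f)\le C/N_{\mathrm{eff}}(\Lambda).
$$

Together, the lemmas give the main result.

**Theorem 1** *Let $N\ge3$, $C_0\log N\le n\le N$, $\varepsilon\in[0,1]$ and $\Lambda\in[1,\infty]$. Suppose that $\mathcal P(\varepsilon,L)$ contains an interior law. Then*
$$
\inf_{\Lambda\text{-designs}}\ \inf_{\hat f}\ \sup_{P\in\mathcal P(\varepsilon,L)}\mathbb E\,\mathrm{Reg}_P(\hat f)\ \asymp\ \frac{1}{n+\varepsilon^2\min\{(\Lambda nN)^{1/2},\,n^{1/3}N^{2/3}\}+(\varepsilon^2N)^{\frac{2\alpha+2}{2\alpha+3}}}.
$$
*Under any known passive mechanism, the minimax regret has this order with $\Lambda=1$. If $\alpha>d/2$, the same is true when the passive mechanism is unknown.*

The effective sample size is nondecreasing in both $\varepsilon$ and $\Lambda$. For $n\ge N^{(2\alpha+1)/(2\alpha+3)}$, the main cases are as follows.

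| First shift | Recording of treatments | Effective sample size |
|---|---|---|
| none ($\varepsilon=0$) | passive, or best design | $n$ |
| $\varepsilon\asymp1$ | passive | $n^{1/2}N^{1/2}$ |
| $\varepsilon\asymp1$ | best design | $n^{1/3}N^{2/3}$ |

The second shift is useful only in the presence of the first, and its benefit stops growing at $\Lambda=(N/n)^{1/3}$. The last term of (2) does not involve $n$. Hence, when $\varepsilon\asymp1$, a logarithmic number of recorded treatments already gives regret of order $N^{-(2\alpha+2)/(2\alpha+3)}$.

Condition (v) cannot be dropped. Suppose that the propensity score in the Example is replaced by a smooth function of $\tau$, so that it varies across the boundary but not along it. Then the regret under passive missingness is again at least of order $1/n$ (Supplement B).

## 5 POLICY LEARNING ALGORITHM

The algorithm uses a bandwidth $h$ and constants $\eta,r_0,\gamma>0$ and $r\in(0,1)$, which are fixed in Supplement C. Let $K$ be a bounded kernel supported on $[-1,1]$, with $\int K=1$ and $\int s^jK(s)\,ds=0$ for $1\le j\le\lceil\alpha\rceil$. Put $K_h(s)=K(s/h)/h$. Split the records, in order, into two parts of size $\lfloor N/3\rfloor$ and a remainder.

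**Algorithm 1** *(Learning in the boundary layer).*

1. On the complete records of the first part, fit $(\tilde b,\tilde\theta)$ by least squares, subject to $|\tilde b|,|\tilde\theta|\le L$. Put $\tilde\tau=\tilde\theta^\top\Phi$. If $\tilde\theta=0$, return any policy.

2. On all records of the second part, regress $Y$ by least squares on the functions $\beta^\top\Phi+\varepsilon\tilde\tau\zeta'$. Here $\beta$ ranges over a minimal $\eta\varepsilon$-net of $\{|\beta|\le2L^2\}$. The function $\zeta'$ ranges over a finite subset of $\{\|\zeta'\|_\alpha\le L\}$ that is an $\eta$-net in the supremum norm on $B$. Denote the fit by $\tilde m=\tilde\beta^\top\Phi+\varepsilon\tilde\tau\tilde\zeta$.

3. Let $H=\tilde\theta^\perp$, with orthogonal projection $\Pi$. Put
$$
V=(\Pi\Phi,\ \tilde\zeta\,\Pi\Phi),\qquad \tilde u=\tilde\theta^\top(\tilde\beta-\tilde b)/|\tilde\theta|^2 .
$$
For $z=(a,a')\in H\times H$, put
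$$
\beta_z=\tilde\beta+\varepsilon a,\qquad \theta_z=\tilde\theta+a',\qquad \tau_z=\theta_z^\top\Phi,\qquad \omega_z=K_h(\tau_z)V .
$$

4. From the remaining records, take consecutive batches of sizes $M_j=\lfloor(1-r)r^{J-j}N/3\rfloor$, $j=1,\dots,J$, where $J$ is the largest integer with $M_1\ge1$. Start at $z_0=0$. On batch $j$, with $z=z_{j-1}$ and $M=M_j$, compute
$$
G_j=\frac1\varepsilon\Big[\frac1M\sum_i\omega_z(X_i)\big(Y_i-\beta_z^\top\Phi(X_i)\big)-S_j\Big].
$$
Let $z_j$ be the projection of $z_{j-1}+\gamma G_j$ onto the ball $\{|z|\le r_0\}$.

5. Return the policy $\mathbf 1\{\tau_{z_J}>0\}$.

The term $S_j$ corrects for the small treatment effect that remains inside the layer. We use three versions.

**(I) No correction.** Set $S_j=0$.

**(II) Known mechanism.** Set
$$
S_j=\frac1M\sum_i\frac{R_i}{\pi_i(X_i)}\,\omega_z(X_i)\tau_z(X_i)(T_i-\tilde u).
$$
Every inverse probability is multiplied by a factor $|\tau_z|\le h$. A recording probability of order $h^2$ is therefore enough.

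**(III) Unknown mechanism, $\alpha>d/2$.** Let $\mathcal H$ be the $L^2$-Sobolev space on $\mathbb R^d$ of a fixed order in $(d/2,\alpha)$, and let $\kappa$ be its bounded reproducing kernel. For each coordinate $\psi$ of $\omega_z\tau_z$, choose weights $\nu_i$ that vanish when $R_i=0$ and minimize
$$
U(\nu)=\Big\|\sum_i\big(\nu_i-\psi(X_i)/M\big)\kappa(X_i,\cdot)\Big\|_{\mathcal H}^2+\sum_i\nu_i^2 .
$$
The corresponding coordinate of $S_j$ is $\sum_i\nu_i(T_i-\tilde u)$. These are minimax linear weights in the sense of Hirshberg and Wager (2021).

## 6 COMPARISON WITH BASELINES

We compare Algorithm 1 with existing approaches through lower bounds. Write $\epsilon_{\mathrm{PEHE}}(\hat\tau)=\int(\hat\tau-\tau)^2p$.

**Theorem 2** *Let $P$ be interior. In each case below there is $P'\in\mathcal P(\varepsilon,L)$ such that the stated loss has expectation at least $c/n$ under $P$ or under $P'$:*

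(a) *the PEHE of any estimator, under any mechanism in Assumption 2;*

(b) *the regret of any learner that uses only $(X_i,R_i,R_iT_i,R_iY_i)_{i\le N}$, under a passive mechanism;*

(c) *the regret of any learner that uses only $(\Gamma(X_i),R_i,R_iT_i,Y_i)_{i\le N}$, under a passive mechanism, where $\Gamma$ is a fixed map such that $\Gamma(X)$ is independent of $(T,R)$ under $P$.*

Complete-case least squares attains the rate in (a), so the minimax PEHE has order $1/n$ for all $\varepsilon$, $\Lambda$ and $N$. A single scalar is responsible. Supplement C shows that a positive multiple of $\tau$ can be estimated at the faster rate, and the policy does not depend on the multiple.

Part (b) covers deletion, re-weighting of complete cases, and MTRNet, none of which uses the outcomes of incomplete records. Part (c) shows that restoring these outcomes does not help once the covariates have been balanced. In the Example with constant $\pi$, the map $\Gamma(x)=x_1$ removes all imbalance and preserves $\mu_0$ and $\mu_1$. For $\varepsilon=1$, it still raises the regret from $O((nN)^{-1/2})$ to at least $c/n$.

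## 7 DISCUSSION

We determined how the two covariate shifts affect policy learning with missing treatments. Imbalance along the decision boundary links the outcomes of incomplete records to their unobserved treatments. Recording treatments near the boundary allows more of those outcomes to be used. Covariates that predict only the treatment can therefore be worth keeping when treatments are missing.

The results require correctly specified linear heads on a fixed representation of fixed dimension. They concern the threshold $\tau>0$ used by Kuzmanovic et al. (2023), and the argument does not extend to a nonzero treatment cost. The benefit of the second shift is that of a well-chosen design, and an arbitrary shift need not help. We leave open adaptation to $\varepsilon$ and $\alpha$, as well as the middle term of (2) when $\pi$ is unknown and $\alpha\le d/2$.

## A LEVEL SETS OF THE CATE

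Write $\bar\alpha=\min(\alpha,1)$, and let $\|\cdot\|_2$ be the $L^2(p)$ norm. Assumption 1 gives $|u|\le1+L$ and, by (iv), $|\theta|\ge c$. For $\tau'=\theta'^\top\Phi$, define
$$
D_{\theta'}[F](s)=\int_{\{\tau'=s\}\cap B}\frac{Fp}{|\nabla\tau'|}\,dS .
$$

**Lemma 4** *Let $P\in\mathcal P(\varepsilon,L)$. On $\{|\theta'-\theta|\le c_0,\ |s|\le c_0\}$, the function $(\theta',s)\mapsto D_{\theta'}[F](s)$ has $\alpha$-Hölder norm at most $C\|F\|_\alpha$. For such $\theta'$ and bounded $\psi$ supported in $[-c_0,c_0]$,*
$$
\mathbb E\big[F(X)\psi(\tau'(X))\big]=\int\psi(s)D_{\theta'}[F](s)\,ds .
$$

*Proof.* For small $c_0$, the set $B\cap\{|\tau'|\le c_0\}$ lies in $B_0=B\cap\{|\tau|\le1/(2L)\}$, on which $|\nabla\tau'|\ge1/(4L)$. The identity is then the coarea formula.

Take a smooth partition of unity subordinate to a fixed fine grid of overlapping cubes. At most $C$ cubes meet $B_0$. On each of them, some partial derivative satisfies $|\partial_j\tau'|\ge c$ for all admissible $\theta'$. Hence $x\mapsto(\tau'(x),x_{-j})$ is injective on the cube. By the implicit function theorem, its inverse $x(\theta',s,y)$ has bounded derivatives of each order in all three arguments. If $\chi$ is the cutoff of the cube, its contribution to $D_{\theta'}[F](s)$ is
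$$
\int\frac{\chi Fp}{|\partial_j\tau'|}\big(x(\theta',s,y)\big)\,dy ,
$$
with the integrand extended by zero. The integrand has Hölder norm at most $C\|F\|_\alpha$, and $y$ ranges over a bounded set. ∎

We use three consequences. First, for $|\theta'-\theta|\le c_0$,
$$
P(|\tau'(X)|\le t)\le Ct\qquad(t>0). \tag{3}
$$
Second, for $F\ge0$, averaging over $s\in[0,t]$ gives
$$
D_\theta[F](0)\le\mathbb E F/t+C\|F\|_\alpha\,t^{\bar\alpha}\qquad(0<t\le c_0). \tag{4}
$$
Third, let $\lambda\ge1/2$. The policy $\mathbf 1\{\hat\theta^\top\Phi>0\}$ can err only where $|\tau|\le C|\hat\theta-\lambda\theta|$. By (3),
$$
\mathrm{Reg}_P\big(\mathbf 1\{\hat\theta^\top\Phi>0\}\big)\le C|\hat\theta-\lambda\theta|^2 . \tag{5}
$$

## B PROOFS OF LEMMA 1 AND THEOREM 2

Let $P$ be interior. All alternatives $P'$ have binary outcomes and the same $p$ and $u$. Primes denote their other components. We begin with three facts.

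*Membership.* Suppose that $b$, $\theta$ and $\zeta$ move by at most $t$, the last in $\|\cdot\|_\alpha$. If $t$ is below a constant, then $P'\in\mathcal P(\varepsilon,L)$, and its outcome regressions lie in $[1/L,1-1/L]$ on $B$. Only (v) needs an argument. By Lemma 4, the matrix of the quadratic form in (v), taken on all of $\mathbb R^{2k}$, moves by $O(t^{\bar\alpha})$. The projection onto $\theta^\perp$ moves by $O(t)$. The slack between $2/L$ and $1/L$ absorbs both changes.

*Divergence.* Suppose that both outcome regressions move by at most $C\delta$. By the chain rule, record $i$ contributes the divergence of $Y_i$ given $X_i$ and, if $R_i=1$, that of $T_i$ given $(X_i,Y_i)$. All probabilities involved are bounded away from $0$ and $1$. The laws of the data therefore satisfy
$$
\mathrm{KL}\le CN\|m'-m\|_2^2+C\sum_i\mathbb E_P\Big[\pi_i(X_i)\big\{\delta^2+(e'-e)^2(X_i)\big\}\Big]. \tag{6}
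$$
For both kinds of mechanism we have $\sum_i\mathbb E_P\pi_i(X_i)\le Ln$ and $\pi_i\le L\Lambda\rho$, taking $\Lambda=1$ in the passive case.

*Separation.* Suppose that $\tau'=\tau+\delta$, with $\delta>0$ below a constant. Condition (v) with $a'=0$ gives $D_\theta[1](0)\ge c$. By Lemma 4, the set $\{-2\delta/3<\tau<-\delta/3\}$ has probability at least $c\delta$. On this set, each action loses at least $\delta/3$ under one of the two laws. Thus $\mathrm{Reg}_P(f)+\mathrm{Reg}_{P'}(f)\ge c\delta^2$ for every $f$. If $\mathrm{KL}\le1/2$, the total variation distance is at most $1/2$ by Pinsker's inequality, and so
$$
\max_{Q\in\{P,P'\}}\mathbb E_Q\,\mathrm{Reg}_Q(\hat f)\ge c\delta^2 . \tag{7}
$$

**Proof of Lemma 1.** For a small constant $c_1$, put
$$
h=\min\{1,\ w+(\varepsilon^2N)^{-1/(2\alpha+3)}\},\qquad \delta^2=c_1/N_{\mathrm{eff}}(\Lambda),
$$
with $h=1$ if $\varepsilon=0$. Then
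$$
h\ge w,\qquad n+\varepsilon^2Nh\le N_{\mathrm{eff}},\qquad \delta\le\sqrt{c_1}\,h^{1+\alpha}\le h/4 . \tag{8}
$$
The bound on $\delta$ follows from the third term of (2) if $h<1$, and from $N_{\mathrm{eff}}\ge1$ if $h=1$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-1/2,1/2]$ and to $1$ outside $[-1,1]$. Define
$$
g(s)=\frac{\delta\,\chi(s/h)}{s+\delta},\qquad \mu_t'=\mu_t+(t-u)\delta,\qquad \zeta'=\zeta\,(1-g(\tau)),
$$
where $g=0$ on $[-h/2,h/2]$. The new heads are linear because $\Phi$ contains the constant $1$. The derivatives of $g\circ\tau$ of order $j\le\lceil\alpha\rceil$ are bounded by $C\delta h^{-1-j}$. Hence
$$
\|\zeta'-\zeta\|_\alpha\le C\delta h^{-1-\alpha}\le C\sqrt{c_1},
$$
and $P'\in\mathcal P(\varepsilon,L)$.

We have $\tau'=\tau+\delta$, and substitution in (1) gives
$$
m'-m=\varepsilon\delta\,\zeta\,\big(1-\chi(\tau/h)\big).
$$
By (3), $\|m'-m\|_2^2\le C\varepsilon^2\delta^2h$. Moreover,
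$$
(e'-e)^2\le C\varepsilon^2\delta^2\,\tau^{-2}\mathbf 1\{|\tau|\ge h/2\}.
$$
The function $\tau^{-2}\mathbf 1\{|\tau|\ge h/2\}$ is at most $4/h^2$. Its expectation is at most $C/h$, by (3) applied on dyadic shells. Using the budget with the first bound, and $\pi_i\le L\Lambda\rho$ with the second, we obtain
$$
\sum_i\mathbb E_P\big[\pi_i(X_i)(e'-e)^2(X_i)\big]\le C\varepsilon^2\delta^2\min\Big\{\frac n{h^2},\frac{\Lambda n}h\Big\}\le C\varepsilon^2\delta^2Nh .
$$
The last step uses $h\ge w$, which means $h^3\ge\rho$ or $h^2\ge\Lambda\rho$. Now (6) and (8) give $\mathrm{KL}\le C\delta^2(n+\varepsilon^2Nh)\le Cc_1\le1/2$, and (7) applies. ∎

**Proof of Theorem 2.** Take $\delta^2=c_1/n$, with $c_1$ small.

For (a), set $\mu_t'=\mu_t+(t-u)\delta\tau$ and $\zeta'=\zeta/(1+\delta)$. Then $\tau'=(1+\delta)\tau$ and $m'=m$, so (6) gives $\mathrm{KL}\le Cn\delta^2\le1/2$. The two PEHE losses of any function sum to at least $\delta^2\|\tau\|_2^2/2\ge c\delta^2$. The argument for (7) completes this case.

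For (b) and (c), let $u_0=P(T=1\mid R=0)$, or $u_0=0$ if $P(R=0)=0$. Set $\mu_t'=\mu_t+(t-u_0)\delta$ and $\zeta'=\zeta$. The law of $(X,T,R)$ is unchanged, and each complete record contributes at most $C\delta^2$ to the divergence. In (b), incomplete records contribute nothing. The same holds in (c), because the change in $P(Y=1\mid\Gamma(X),R=0)$ equals
$$
\delta\,\big\{P(T=1\mid\Gamma(X),R=0)-u_0\big\}=0 .
$$
So the data available to the learner satisfy $\mathrm{KL}\le Cn\delta^2\le1/2$, and (7) applies. ∎

**The remark on condition (v).** In the Example, replace $e$ by $F(\tau)$, where $F:\mathbb R\to[1/4,3/4]$ has bounded derivatives of every order. Here constants may depend on $F$. Set
$$
\tau'=\tau+\delta,\qquad \mu_0'=\mu_0-\delta F(-\delta),\qquad e'=F(\tau)-\delta\,\frac{F(\tau)-F(-\delta)}{\tau+\delta}.
$$
Then $m'=m$ and $\|e'-e\|_\alpha\le C\delta$. The density of $\tau(X)$ is positive near zero, so (6) and (7) still apply and give the lower bound $c/n$.

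## C PROOFS OF LEMMAS 2 AND 3

On the first two parts of the sample the mechanism is passive, since our designs use $\pi=\rho/2$ there. Put $\Delta=|\tilde b-b|+|\tilde\theta-\theta|$. Until $\eta$ is fixed, the constants $c$ and $C$ do not depend on it.

**Lemma 5** *(Pilot estimates).* *We have $\mathbb E\Delta^2\le C/n$. Let $\eta\in(0,1)$, and suppose that $\varepsilon^2N>n\ge C_0\log N$, with $C_0$ large enough in terms of $\eta$. Then the event*
$$
\mathcal E=\{\Delta\le\eta,\ \ \|\tilde m-m\|_2\le C\eta\varepsilon\}
$$
*has probability at least $1-C/N$.*

*Proof.* Let $W=(\Phi(X),T\Phi(X))$, with sums taken over the first part. By Assumption 1(ii) and (iii), the matrix $n^{-1}\sum R_iW_iW_i^\top$ has expectation $\succeq cI$. The vector $n^{-1}\sum R_iW_i(Y_i-\mu_{T_i}(X_i))$ is centered. Before division by $n$, both sums have bounded terms and total variance at most $Cn$. Bernstein's inequality and the basic inequality for least squares give
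$$
P(\Delta>t)\le C\exp(-cnt^2)\qquad(0<t\le1).
$$
Since $\Delta\le4L$, this yields $\mathbb E\Delta^2\le C/n$. It also yields $P(\Delta>\eta)\le C/N$.

Condition on the first part, with $\Delta\le\eta$. Since $m=(b+u\theta)^\top\Phi+\varepsilon\tau\zeta$, some candidate in line 2 is within $C\eta\varepsilon$ of $m$ on $B$. As $\varepsilon^2>1/N$, the logarithm of the number of candidates is at most $C_\eta\log N$. The excess squared loss of a candidate $m_1$ is bounded, has mean $\|m_1-m\|_2^2$, and has variance at most $C\|m_1-m\|_2^2$. Bernstein's inequality and a union bound give, with probability at least $1-1/N$,
$$
\|\tilde m-m\|_2^2\le C\eta^2\varepsilon^2+C_\eta\frac{\log N}{N}.
$$
The last term is at most $C_\eta\varepsilon^2/C_0\le\eta^2\varepsilon^2$. ∎

The regression $m$ does not determine the scale of $\tau$ or the offset $u$. We fix both relative to the pilot estimates. On $\mathcal E$, for small $\eta$, define
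$$
\lambda=\frac{|\tilde\theta|^2}{\tilde\theta^\top\theta},\quad u^*=\frac{\tilde\theta^\top(\tilde\beta-b)}{\tilde\theta^\top\theta},\quad \theta^*=\lambda\theta,\quad \beta^*=b+u^*\theta,\quad \zeta^*=\frac{e-u^*}{\lambda\varepsilon}.
$$
Then $m=\beta^{*\top}\Phi+\varepsilon\zeta^*\theta^{*\top}\Phi$. Both $a^*=(\beta^*-\tilde\beta)/\varepsilon$ and $\theta^*-\tilde\theta$ lie in $H$. Put $z^*=(a^*,\theta^*-\tilde\theta)$ and $V^*=(\Pi\Phi,\zeta^*\Pi\Phi)$. For every $z\in H\times H$ we have the exact identity
$$
m-\beta_z^\top\Phi=\varepsilon\,V^{*\top}(z^*-z)+\varepsilon\,\tau_z\zeta^* . \tag{9}
$$

**Lemma 6** *(Contraction).* *There are constants $\eta,r_0,h_0,\gamma>0$ and $r\in(0,1)$, with $r_0+\eta\le c_0$ and $h_0\le c_0$, such that on $\mathcal E$,*
$$
\lambda\ge\tfrac12,\qquad |z^*|\le r_0,\qquad |\tilde u|+\|\zeta^*\|_\alpha\le C,\qquad \sup_B|e-\tilde u-\varepsilon\zeta^*|\le C\Delta .
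$$
*Moreover, for $|z|\le r_0$ and $h\le h_0$, the operator $A_z=\int\omega_zV^{*\top}p$ on $H\times H$ satisfies $\|I-\gamma A_z\|\le r$.*

*Proof.* Write $o(1)$ for quantities that tend to zero with $\eta$, uniformly in everything else. Since $|\theta|\ge c$, we have $\lambda=1+O(\Delta)$, $|u^*|\le C$ and $|u^*-\tilde u|\le C\Delta$. This gives the claims on $\lambda$, on $\tilde u$ and on $e-\tilde u-\varepsilon\zeta^*$.

Let $v=(\tilde\beta-b-u\theta)/\varepsilon$. Then $(\tilde m-m)/\varepsilon=v^\top\Phi+\tilde\tau\tilde\zeta-\tau\zeta$, so $|v|\le C$ by Assumption 1(ii). Hence
$$
\ell=\frac{u^*-u}{\varepsilon}=\frac{\tilde\theta^\top v}{\tilde\theta^\top\theta}
$$
is bounded. It follows that $a^*=\ell\theta-v$ is bounded and that $\zeta^*=(\zeta-\ell)/\lambda$ has bounded Hölder norm.

Projecting a vector $a\in H$ onto $\theta^\perp$ leaves $a^\top\Phi$ unchanged on $\{\tau=0\}$. For small $\eta$, it shortens $a$ by at most a factor of two. The map $(a,a')\mapsto(a-\ell a'/\lambda,\ a'/\lambda)$ has a bounded inverse. Assumption 1(v) therefore implies
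$$
D_\theta[V^*V^{*\top}](0)\succeq c_2I\quad\text{on }H\times H . \tag{10}
$$

Next, put $F=\tau(\tilde\zeta-\zeta^*)-a^{*\top}\Phi$. This function differs from $(\tilde m-m)/\varepsilon$ by $O(\eta)$, so $\|F\|_2\le C\eta$. Also $\|F\|_\alpha\le C$. By (10) and (4),
$$
c_2|a^*|^2\le D_\theta[(a^{*\top}\Phi)^2](0)=D_\theta[F^2](0)=o(1).
$$
Thus $|z^*|=o(1)$ and $\|\tau(\tilde\zeta-\zeta^*)\|_2=o(1)$. By (3), $\|\tilde\zeta-\zeta^*\|_2^2\le Ct+o(1)/t^2$ for every $t>0$, so $\|\tilde\zeta-\zeta^*\|_2=o(1)$. A second use of (4) gives $D_\theta[(\tilde\zeta-\zeta^*)^2](0)=o(1)$.

Lemma 4 and the Cauchy–Schwarz inequality now yield
$$
A_z=\int K_h(s)D_{\theta_z}[VV^{*\top}](s)\,ds=D_\theta[V^*V^{*\top}](0)+O\big((h_0+r_0)^{\bar\alpha}\big)+o(1).
$$
Choose $h_0$ and $r_0$ small, and then $\eta$ small. Then $|z^*|\le r_0$, $\|A_z\|\le C$, and $y^\top A_zy\ge c_2|y|^2/2$ for all $y\in H\times H$. Consequently,
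$$
|(I-\gamma A_z)y|^2\le(1-\gamma c_2+\gamma^2C^2)|y|^2 ,
$$
and a small constant $\gamma$ gives the claim. ∎

From now on these constants are fixed, and $C_0$ is taken large in terms of them.

**Lemma 7** *(Error of the iteration).* *Let $h\le h_0$. For versions (II) and (III), suppose that each batch uses a single recording function, determined by the earlier records, which is at least $q$ on $\{|\tau_{z_{j-1}}|\le h\}$. Conditionally on the first two parts of the sample, on $\mathcal E$,*
$$
\mathbb E|z_J-z^*|^2\le C(\sigma^2+N^{-2}),
$$
*where*
$$
\sigma^2=\frac1{\varepsilon^2Nh}+h^{2\alpha+2}\ \ \text{for (I)},\qquad
\sigma^2=\frac1{\varepsilon^2}\Big(\frac1{Nh}+\frac h{Nq}+h^2\Delta^2\Big)\ \ \text{for (II) and (III)}.
$$

*Proof.* Condition on everything before batch $j$, and write $z=z_{j-1}$ and $M=M_j$. By (3),
$$
\mathbb E|\omega_z|^2\le C/h,\qquad \mathbb E|\omega_z\tau_z|\le Ch,\qquad \mathbb E|\omega_z\tau_z|^2\le Ch . \tag{11}
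$$
Let $s_z=\varepsilon\,\mathbb E[\omega_z\tau_z\zeta^*]$. By (9), the sample average in $G_j$ has mean $\varepsilon A_z(z^*-z)+s_z$. By (11), its variance is at most $C/(Mh)$. It remains to compare $S_j$ with $s_z$.

For (I), Lemma 4 gives
$$
s_z=\varepsilon\int K_h(s)\,s\,D_{\theta_z}[V\zeta^*](s)\,ds .
$$
Expand the last factor at zero to degree $\lceil\alpha\rceil-1$. The kernel annihilates $s$ times the Taylor polynomial, so $|s_z|\le C\varepsilon h^{1+\alpha}$.

For (II) and (III), put $\bar s_z=\mathbb E[\omega_z\tau_z(e-\tilde u)]$. Lemma 6 and (11) give $|\bar s_z-s_z|\le Ch\Delta$. We claim that
$$
\mathbb E|S_j-\bar s_z|^2\le Ch/(Mq). \tag{12}
$$
For (II), $S_j$ is unbiased for $\bar s_z$ by Assumption 2, and (12) follows from (11).

For (III), multiply $e-\tilde u$ by a smooth compactly supported function equal to one on $B$. The result has $\mathcal H$-norm at most $C$, because the Sobolev order is less than $\alpha$. Given the pairs $(X_i,R_i)$ of the batch, the $T_i$ are independent with means $e(X_i)$. Hence the conditional mean square of
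$$
\sum_i\nu_i(T_i-\tilde u)-\frac1M\sum_i\psi(X_i)\big(e(X_i)-\tilde u\big)
$$
is at most $CU(\nu)$. By minimality, $U(\nu)\le U(\nu^\circ)$, where $\nu_i^\circ=R_i\psi(X_i)/(M\pi(X_i))$. For $\nu^\circ$, the summands inside the norm in $U$ are independent and centered, so $\mathbb EU(\nu^\circ)\le C\,\mathbb E\psi^2/(Mq)$. The second term in the display has the corresponding coordinate of $\bar s_z$ as its mean, and has variance at most $C\,\mathbb E\psi^2/M$. Together with (11), this proves (12).

Since $M_j\le N$, in all three cases
$$
G_j=A_{z_{j-1}}(z^*-z_{j-1})+\xi_j,\qquad \mathbb E|\xi_j|^2\le C\sigma^2N/M_j\le C\sigma^2r^{-(J-j)} .
$$
The ball $\{|z|\le r_0\}$ contains $z^*$, so projection onto it does not increase the distance to $z^*$. By Lemma 6,
$$
|z_j-z^*|\le r|z_{j-1}-z^*|+\gamma|\xi_j| .
$$
The choice of $J$ gives $r^J\le C/N$. Minkowski's inequality then yields
$$
\big(\mathbb E|z_J-z^*|^2\big)^{1/2}\le r^Jr_0+C\sigma\sum_{j=1}^Jr^{(J-j)/2}\le C(N^{-1}+\sigma).\qquad∎
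$$

We have $|\theta_{z_J}-\lambda\theta|\le|z_J-z^*|$, and the regret is always at most $1$. When $\varepsilon^2N>n$, inequality (5) and Lemmas 5–7 therefore show that Algorithm 1 satisfies
$$
\mathbb E\,\mathrm{Reg}_P(\hat f)\le C\,\mathbb E\sigma^2+C/N . \tag{13}
$$
Since $N_{\mathrm{eff}}\le3N$, the last term is at most $C/N_{\mathrm{eff}}$.

**Proof of Lemma 2.** It suffices to attain each of the three terms of (2) separately, because the learner knows which is largest.

By (5) and Lemma 5, the policy $\mathbf 1\{\tilde\tau>0\}$ has expected regret at most $C/n$. If $\varepsilon^2N\le n$, then $N_{\mathrm{eff}}(\Lambda)\le3n$ for every $\Lambda$, and we are done. Assume now that $\varepsilon^2N>n$.

Version (I) with $h=h_0(\varepsilon^2N)^{-1/(2\alpha+3)}$ has $\sigma^2\le C(\varepsilon^2N)^{-(2\alpha+2)/(2\alpha+3)}$. Neither of these two learners uses $\pi$.

For the middle term, use (II) if $\pi$ is known, and (III) if $\alpha>d/2$. Take $h=h_0\rho^{1/2}$ and $q=\rho/L$. Then
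$$
\mathbb E\sigma^2\le\frac C{\varepsilon^2}\Big(\frac1{N\rho^{1/2}}+\frac\rho n\Big)\le\frac{C}{\varepsilon^2(nN)^{1/2}} .
$$
In each case (13) gives the claim. ∎

**Proof of Lemma 3.** The constant mechanism $\pi=\rho/2$ is both passive and a $\Lambda$-design. By the previous proof, it handles the first and third terms of (2), as well as the case $\varepsilon^2N\le n$.

For the middle term, put $h=h_0w$ and $q=c_3w^2$, with a small constant $c_3\le1/4$. On batch $j$, record the treatment with probability
$$
\pi_i(x)=\rho/2+q\,\mathbf 1\{|\tau_{z_{j-1}}(x)|\le h\}.
$$
Use $\rho/2$ on all other records, and throughout if $\tilde\theta=0$. Since $w^2\le\min\{1,\Lambda\rho\}$, we have $0<\pi_i<1$ and $\pi_i\le\Lambda\rho$. By (3), Lemma 5 and $w^3\le\rho$,
$$
\mathbb E\sum_iR_i\le\frac n2+Nq\big(Ch+P(\mathcal E^c)\big)\le\frac n2+Cc_3(n+1)\le n
$$
for small $c_3$. So this is a $\Lambda$-design.

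With version (II), and using $w^3\le\rho$ once more,
$$
\mathbb E\sigma^2\le\frac C{\varepsilon^2}\Big(\frac1{Nw}+\frac{w^2}n\Big)\le\frac{C}{\varepsilon^2Nw}.
$$
Inequality (13) completes the proof. ∎
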